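\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\mbf}[1]{\mathbf{#1}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Shaped Sparse Regression Codes for Non-coherent SIMO Channels: Perfect Greedy Recovery at Any Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Maximum likelihood matching pursuit (MLMP) is a greedy decoder for sparse regression codes (SPARCs) sent over an unknown multi-antenna fading channel. Its existing noiseless guarantee allows $K\le(1+\mu)/(2\mu)$ sections, where $\mu$ is the mutual coherence. On the $N\times N^2$ dictionary of mutually unbiased bases (MUBs), this forces the rate to zero. We keep the decoder of that guarantee and let the transmitter use a subcode. For any dictionary with polynomial section size $M$, after a rotation of the column phases, we obtain perfect recovery of every message up to $K=(1-o(1))/(\mu^2\log M)$. The encoder is efficient and gives up a vanishing fraction of the bits. For the MUB dictionary with $K\sim\kappa N/\log N$ and $\kappa\ge1$, we obtain perfect recovery at $\frac12\log_2(e\kappa)-o(1)$ bits per real dimension, so every rate is attainable. With noise, the same decoder followed by a Reed--Solomon step of vanishing redundancy attains the outage capacity. The last two results are existence theorems. They use no interference cancellation, power allocation or spatial coupling.
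\end{abstract}

\begin{IEEEkeywords}
Sparse regression codes, non-coherent detection, greedy algorithm, mutually unbiased bases, discrepancy, outage capacity
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{L}{ow}-latency wireless links call for simple receivers that work without a channel estimate. Kancharana, Sinha and Kannu \cite{KSK} proposed such a receiver, maximum likelihood matching pursuit (MLMP), for sparse regression codes (SPARCs) over single-input multiple-output (SIMO) flat-fading channels. Their main theorem states that MLMP with the fixed weights $\beta=1$, $\gamma=0$ recovers a noiseless codeword with $K$ sections when
\begin{equation}\label{old}
K\le\frac{1+\mu}{2\mu},
\end{equation}
where $\mu$ is the mutual coherence of the dictionary. Their dictionary is a union of mutually unbiased bases (MUBs) of $\mathbb C^N$, for which \eqref{old} permits $O(\sqrt N\log N)$ bits. They conclude that greedy decoding is confined to small rates when the block length is large.

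In this paper, we show that the limitation disappears once the transmitter may choose which codewords to use. The same decoder on the same dictionary then makes no errors at any prescribed rate in the absence of noise.

\subsection{Existing literature}
SPARCs were introduced by Joseph and Barron \cite{JB12,JB14}. With Gaussian dictionaries and equal powers, adaptive successive decoding and approximate message passing (AMP) reach, for large sections, $\mathsf{snr}/(2(1+\mathsf{snr})\log2)<0.73$ bits per real channel use (bpcu) \cite{JB14,BK}. These decoders reach the Gaussian channel capacity with power allocation \cite{JB14,RGV}, and AMP also does so with spatial coupling \cite{BK,RHV}. All of them cancel interference iteratively. SPARCs built on MUBs were studied in \cite{SK}. Recent work on pilot-free SPARCs includes an AMP receiver with an outer LDPC code \cite{FCC} and a satellite uplink design \cite{PPP}.

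Condition \eqref{old} has the form of the classical guarantee for orthogonal matching pursuit \cite{Tropp}. It is known that \emph{most} supports of much larger size can be recovered. The closest result of this kind is due to Bajwa, Calderbank and Jafarpour \cite[Theorem 4]{BCJ}. Under their coherence property, and for equal coefficients without noise, it shows that thresholding recovers most supports of size $K<1/(800\mu^2\log L)$ among $L$ columns. For the MUB parameters, this corresponds to less than $10^{-3}$ bpcu.

Our proofs borrow several ideas. Handling interference at the encoder goes back to Marton and Costa \cite{Marton,Costa}, and was carried out with SPARCs for an external interferer in \cite{VT}. Choosing columns aligned with a Gaussian vector is how SPARCs perform lossy compression \cite{VST}. Trying several scramblings of a message is the selected mapping method \cite{BFH}, and the outer Reed--Solomon code is from \cite{JB12}. Our selection procedure combines the Gram--Schmidt walk \cite{BDGL,HSSZ}, the freezing of nearly tight constraints \cite{LM}, and repeated halving as in \cite{DM}. We also use second-order concentration in the manner of \cite{GS}.

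\subsection{Our contribution}
All results concern MLMP with $\beta=1$ and $\gamma=0$.
\begin{itemize}
\item We replace \eqref{old} by $K\le\kappa/(\mu^2\log M)$ for any fixed $\kappa<1$, where $M$ is the section size (Theorem \ref{T1}). Coherence is the only geometric assumption, provided the column phases may be chosen. Every message is recovered, the encoder takes expected polynomial time, and a fraction $1-o(1)$ of the bits is retained as $K$ grows.
\item On the MUB dictionary, we allow $K\sim\kappa N/\log N$ for \emph{every} $\kappa$. For $\kappa\ge1$, we obtain perfect recovery at rate $\frac12\log_2(e\kappa)-o(1)$ (Theorem \ref{T2}). This is our main result. The rate is unbounded in $\kappa$, and exceeds the equal-power AMP threshold for every $\kappa>1$.
\item With noise, we show that MLMP and a high-rate Reed--Solomon decoder attain the outage capacity of the SIMO channel (Theorem \ref{T3}).
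\item We show that a subcode is necessary: on the full MUB codebook, MLMP already fails for some codeword when $K\ge5\sqrt N$ (Lemma \ref{Lfull}).
\end{itemize}
The results are asymptotic. Theorems \ref{T2} and \ref{T3} prove that the subcodes exist, but do not supply an efficient map between messages and codewords.

\subsection{Outline of the paper}
Section \ref{Sback} recalls the code, the dictionary and the decoder. Section \ref{Smain} gives the recovery guarantees, and Section \ref{Sconc} concludes. The longer proofs are in the appendices.

\subsection{Notations}
We write $\ip{\bx}{\mbf y}=\mbf y^*\bx$ and $\bx\cdot\mbf y=\Re\ip{\bx}{\mbf y}$. The latter identifies $\mathbb C^N$ with $\mathbb R^{2N}$, and gradients refer to this real structure. A bar denotes conjugation, $\mathrm j=\sqrt{-1}$, and $\log$ is the natural logarithm. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm. A real random variable $Y$ has \emph{variance proxy} $v$ if $\E e^{\lambda Y}\le e^{v\lambda^2/2}$ for all real $\lambda$. ``With high probability'' (w.h.p.) means with probability $1-o(1)$. The letter $c$ denotes a small positive constant that may change between statements. Constants may depend on all parameters declared fixed.

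\section{Background/Preliminaries}\label{Sback}

\subsection{SPARC encoding and the fading channel}
A dictionary $\mathcal A\subset\mathbb C^N$ consists of $L$ unit-norm columns with $|\ip{\ba}{\ba'}|\le\mu$ for $\ba\ne\ba'$. It is divided into sections $\mathcal A_1,\dots,\mathcal A_K$, of average size $M=L/K$. The section containing a column $\bw$ has index $k(\bw)$. A codeword is specified by a support $\mathcal S$ with one column in each section, and the transmitted vector is $\bs=\sum_{\ba\in\mathcal S}\ba$. A \emph{subcode} is any set $\mathcal C$ of codewords. Its rate is $\log_2|\mathcal C|/(2N)$ bpcu.

The receiver has a fixed number $D$ of antennas and observes
\[
\mbf y_i=h_i\bs+\mbf v_i,\qquad i=1,\dots,D.
\]
Neither end knows $\mbf h=(h_1,\dots,h_D)\ne\mbf0$. The noise vectors $\mbf v_i\sim\mathcal{CN}(0,\sigma_v^2\mbf I)$ are independent.

\subsection{MUB matrices}
Let $N$ be a power of a prime $p$. We use the MUBs of \cite{WF} in the form given in \cite[Theorems 2 and 3]{KR1}:
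\[
\ba_{u,v}(x)=N^{-1/2}e^{2\pi\mathrm j\operatorname{tr}(ux^2+vx)/p}\quad(p\text{ odd}),\qquad
\ba_{u,v}(x)=N^{-1/2}\,\mathrm j^{\operatorname{tr}((u+2v)x)}\quad(p=2).
\]
For odd $p$, the indices $u,v,x$ range over $\mathbb F_N$. For $p=2$, they range over the Teichm\"uller set of the Galois ring $GR(4,\log_2N)$. Each $u$ gives an orthonormal basis, and inner products between different bases have modulus $\mu=N^{-1/2}$. Thus $L=N^2$. Let $\mbf e_0$ be the coordinate vector of $x=0$. We need four properties.
\begin{itemize}
\item[(M1)] The vectors $\sqrt N\ba$ form a group under entrywise multiplication, and the bases are the cosets of a subgroup. Hence a group of unitary maps acts transitively on $\mathcal A$ and takes bases to bases.
\item[(M2)] Each basis has average $\mbf m=\mbf e_0/\sqrt N$, and $\ip{\mbf m}{\ba}=1/N$ for every column.
\item[(M3)] For a basis $\cB$, the matrix $\sum_{\ba\in\cB}\ba\ba^T$ has one nonzero entry in each row and column. These entries have modulus one, and their positions do not depend on $\cB$. The average of these matrices over all $N$ bases is $\mbf e_0\mbf e_0^T$.
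\item[(M4)] For all complex coefficients, $\|\sum_{\ba}c_{\ba}\ba\ba^T\|_F^2\le2\sum_{\ba}|c_{\ba}|^2$.
\end{itemize}
The first three follow from the formulas and the orthogonality of characters. For (M4), adjoin the standard basis to $\mathcal A$. The result is a projective $2$-design \cite{KR2}, which means here that $\sum(\ba\otimes\ba)(\ba\otimes\ba)^*$ is twice the projector onto symmetric tensors.

For distinct bases $\cB_1,\dots,\cB_n$, put $\mbf Q_k=\sum_{\ba\in\cB_k}\ba\ba^T$. We call the family \emph{balanced} if
\begin{equation}\label{bal}
\Big\|\frac1n\sum_{k=1}^n\mbf Q_k-\mbf e_0\mbf e_0^T\Big\|\le4\sqrt{\frac{\log N}{n}}.
\end{equation}
A partition is balanced if its sections contain bases $\cB_k\subset\mathcal A_k$ that form a balanced family. By (M3) and Hoeffding's inequality, a uniformly random family is balanced with probability at least $1-4N^{-3}$. Likewise, every partition into equal numbers of whole bases is balanced, as one sees by picking a random basis in each section.

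Define $\mbf P_k\bx=\sum_{\ba\in\cB_k}(\ba\cdot\bx)\ba=\frac12(\bx+\mbf Q_k\bar\bx)$. A balanced family satisfies
\begin{equation}\label{iso}
\Big\|\sum_{k=1}^n\mbf P_k\bx-\frac n2\big(\bx+\overline{\bx(0)}\,\mbf e_0\big)\Big\|\le2\sqrt{n\log N}\,\|\bx\|.
\end{equation}

\subsection{Maximum likelihood matching pursuit}
Put $\bz_{\ba}=(\ip{\mbf y_i}{\ba})_{i\le D}/\|\mbf h\|$ and $\hat{\mbf h}=\mbf h/\|\mbf h\|$. Then
\begin{equation}\label{stat}
\bz_{\ba}=\ip{\bs}{\ba}\hat{\mbf h}+\mbf n_{\ba},\qquad\mbf n_{\ba}\sim\mathcal{CN}(0,\sigma_v^2\|\mbf h\|^{-2}\mbf I_D).
\end{equation}
MLMP with $\beta=1$, $\gamma=0$ starts from $\mbf c=\mbf0$ and runs for $K$ iterations. In each, it selects a column maximising $\|\mbf c+\bz_{\ba}\|$ over the sections still open, adds $\bz_{\ba}$ to $\mbf c$, and closes that section. The common factor $1/\|\mbf h\|$ does not affect its choices. The decoder searches the whole dictionary and has no knowledge of the subcode.

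\section{Performance guarantees of MLMP}\label{Smain}

\subsection{Shaped codewords}
The following lemma describes one iteration.

\begin{lemma}\label{Lstep}
Let $0\le\alpha<1/2$, $\tau\ge0$ and $G>0$. If $\|\mbf c-\tau\hat{\mbf h}\|\le\alpha\tau$, $\|\bz-G\hat{\mbf h}\|\le\alpha G$ and $\|\bz'\|<(1-2\alpha)G$, then $\|\mbf c+\bz\|>\|\mbf c+\bz'\|$.
\end{lemma}
\begin{proof}
The case $\tau=0$ is immediate. Otherwise $\mbf u=\mbf c/\|\mbf c\|$ satisfies $\mbf u\cdot\hat{\mbf h}\ge\sqrt{1-\alpha^2}\ge1-\alpha$. Hence $\|\mbf c+\bz\|\ge\mbf u\cdot(\mbf c+\bz)\ge\|\mbf c\|+(1-2\alpha)G>\|\mbf c+\bz'\|$.
\end{proof}

Fix a load $\kappa>0$, a parameter $b\in[0,1)$ and a tolerance $\epsilon>0$, and put
\[
G=1+b\kappa .
\]
We call a codeword \emph{shaped} if it has the following properties.
\begin{itemize}
\item[(S1)] $|\ip{\bs}{\ba}-G|\le\epsilon$ for all $\ba\in\mathcal S$.
\item[(S2)] $|\ip{\bs}{\ba}|\le\sqrt{\kappa G}+\epsilon$ for all $\ba\notin\mathcal S$.
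\item[(S3)] For every $x\ge0$, at most $LM^{-x^2/(\kappa G)}$ columns $\ba\notin\mathcal S$ have $|\ip{\bs}{\ba}|>x+\epsilon$.
\end{itemize}
Summing (S1) over $\mathcal S$ gives $\|\bs\|^2\le K(G+\epsilon)$. When $b>0$, the columns of a shaped codeword reinforce one another. The useful correlations grow like $G$, while the interference grows only like $\sqrt G$. This is what permits a large load.

\begin{lemma}\label{Lrec}
If $G-\sqrt{\kappa G}>3\epsilon$, then in the absence of noise MLMP recovers the support of every shaped codeword, for every $\mbf h\ne\mbf0$.
\end{lemma}
\begin{proof}
After $k<K$ correct selections, $\|\mbf c-kG\hat{\mbf h}\|\le k\epsilon$. By Lemma \ref{Lstep} with $\alpha=\epsilon/G$, every remaining column of $\mathcal S$ has a larger metric than every column outside $\mathcal S$.
\end{proof}

\subsection{A guarantee from mutual coherence}

\begin{theorem}\label{T1}
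Fix $\kappa\in(0,1)$ and an integer $r\ge1$, and let $\mu$ be sufficiently small. Consider any dictionary with coherence at most $\mu$ and $K>2r$ sections of size $M$, where $M$ is a power of two and $\mu^{-1/r}\le M\le\mu^{-r}$. Suppose that
\begin{equation}\label{new}
K\le\frac{\kappa}{\mu^2\log M}.
\end{equation}
After each column is multiplied by a suitable power of $\mathrm j$, there is a randomised encoder for at least
\[
(K-2r)\big(\log_2M-\log_2(2\log M)\big)
\]
bits with the following properties. For every message and every $\mbf h\ne\mbf0$, MLMP always recovers the support in the absence of noise. The message can be read from the support in polynomial time. The expected number of arithmetic operations used by the encoder is polynomial in $N$ and $L$.
\end{theorem}
\begin{proof}
See Appendix \ref{Around}.
\end{proof}

The full codebook carries $K\log_2M$ bits, so the relative loss vanishes as $K\to\infty$. For $\mu=N^{-1/2}$ and $M=N$, the number of sections rises from about $\sqrt N/2$ to $\kappa N/\log N$. The rate then tends to $\kappa/(2\log2)$.

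\subsection{Perfect recovery at any rate}
Theorem \ref{T1} uses $b=0$. To pass the load $\kappa=1$, we count the shaped codewords with $b>0$.

\begin{lemma}\label{Lcount}
Fix $\kappa>0$, $b\in(0,1)$ and $\epsilon>0$. Take a balanced partition of the MUB dictionary into $K\sim\kappa N/\log N$ sections. For large $N$, the number of shaped codewords is at least
\[
\exp\big(N[(1-b)\kappa+\log(1+b\kappa)-\epsilon]\big).
\]
This holds even if we count only codewords whose $k$th column lies in $\cB_k$ for each $k$.
\end{lemma}
\begin{proof}
See Appendix \ref{Acount}.
\end{proof}

\begin{theorem}\label{T2}
Fix any $\kappa>0$, and let $N\to\infty$ through prime powers. For every balanced partition of the MUB dictionary into $K\sim\kappa N/\log N$ sections, there is a subcode of rate at least $R(\kappa)-o(1)$, where
\[
R(\kappa)=\begin{cases}\dfrac{\kappa}{2\log2},&\kappa\le1,\\[2mm]\dfrac12\log_2(e\kappa),&\kappa\ge1,\end{cases}
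\]
on which MLMP recovers the support of every codeword, for every $\mbf h\ne\mbf0$, in the absence of noise.
\end{theorem}
\begin{proof}
Let $b_0=\max(0,1-1/\kappa)$. For $b\in(b_0,1)$ we have $G>\kappa$, so Lemma \ref{Lrec} applies for all small $\epsilon$. Lemma \ref{Lcount} therefore bounds the number of recovered codewords from below. Let $\epsilon\downarrow0$ and then $b\downarrow b_0$. The exponent tends to $\kappa$ if $\kappa\le1$, and to $1+\log\kappa$ if $\kappa\ge1$.
\end{proof}

For $\kappa\le1$ the rate is optimal, since the full codebook has at most $M^K=e^{(\kappa+o(1))N}$ elements. The next lemma shows that the full codebook cannot be used in place of the subcode. It applies to any weights $\beta>0$, $\gamma$ of the kind used in \cite{KSK}, because these do not affect the first iteration.

\begin{lemma}\label{Lfull}
For large $N$ and any balanced partition of the MUB dictionary with $K\ge5\sqrt N$, there is a codeword on which the first iteration of noiseless MLMP selects a wrong column.
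\end{lemma}
\begin{proof}
See Appendix \ref{Anoise}.
\end{proof}

\subsection{Outage capacity}
For a subcode $\mathcal C$, define the signal-to-noise ratio $\rho=\max_{\bs\in\mathcal C}\|\bs\|^2/(N\sigma_v^2)$. It includes the extra energy of shaped codewords.

\begin{theorem}\label{T3}
Fix $R>0$ and $\Theta>2^{2R}-1$. For all large prime powers $N$, there are a partition of the MUB dictionary into $O(N/\log N)$ sections and a subcode of rate at least $R$ with the following property. Decode by MLMP, followed by bounded-distance decoding of a coset of a Reed--Solomon code of rate $1-o(1)$. Then the maximal block error probability tends to zero, uniformly over all $\mbf h$ and $\sigma_v$ with $\rho\|\mbf h\|^2\ge\Theta$.
\end{theorem}
\begin{proof}
See Appendix \ref{Anoise}.
\end{proof}

For any fading law, the block error rate is thus at most $\Pr(\rho\|\mbf h\|^2<\Theta)+o(1)$. For Rayleigh fading and fixed $\rho$, letting $\Theta$ decrease slowly to $2^{2R}-1$ gives the outage probability
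\[
\Pr\Big(\tfrac12\log_2(1+\rho\|\mbf h\|^2)<R\Big).
\]
No sequence of rate-$R$ codes has a smaller limiting error rate, even if the receiver knows $\mbf h$ \cite{YDKP}.

\section{Conclusion}\label{Sconc}
On suitable subcodes of the MUB SPARC, fixed-weight MLMP gives perfect noiseless recovery at every rate. With a high-rate outer code, it also attains the outage capacity. We leave open an efficient encoder for $\kappa>1$, the optimality of $R(\kappa)$ in that range, and the analysis of MLMP with its likelihood weights. Our error terms decay only as powers of $\log N$, so the benefit of shaping at short block lengths remains to be measured.

\appendices

\section{A selection lemma and proof of Theorem \ref{T1}}\label{Around}

We use the following theorem of Harshaw, S\"avje, Spielman and Zhang \cite{HSSZ} on the Gram--Schmidt walk of \cite{BDGL}. Given real vectors $\mbf b_1,\dots,\mbf b_n$ of norm at most one, the walk produces in polynomial time random signs $\omega_k\in\{\pm1\}$ such that
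\begin{equation}\label{gsw}
\E\exp\Big(\mbf u\cdot\sum_k\omega_k\mbf b_k\Big)\le e^{\|\mbf u\|^2/2}\quad\text{for all }\mbf u.
\end{equation}

Consider a sequence of dictionaries with $\mu\to0$, with $\log M$ of the same order as $\log(1/\mu)$, and with $K\mu^2\log M\le\kappa+o(1)$. Then $\log L=O(\log M)$. Let $J$ be the power of two in $[\log M,2\log M)$. In each section $k$, draw $J$ \emph{candidates} $\ba_{k1},\dots,\ba_{kJ}$. All $KJ$ draws are independent, and $p_k$ denotes the average of the $J$ laws in section $k$. The mean interference on a column $\bw$ is
\[
\zeta^0_{\bw}=\sum_{k\ne k(\bw)}\E_{\ba\sim p_k}\ip{\ba}{\bw}.
\]

\begin{lemma}\label{Lround}
Suppose that the following hold, uniformly in $\bw\in\mathcal A$.
\begin{itemize}
\item[(H1)] $|\zeta^0_{\bw}|\le\sqrt{\kappa G}$. Moreover, $\zeta^0_{\bw}=b\kappa+o(1)$ whenever $\bw$ can be drawn as a candidate.
\item[(H2)] $\sum_{\bw}M^{2y|\zeta^0_{\bw}|}\le LM^{b\kappa^2y^2+o(1)}$ for each fixed $y>0$.
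\item[(H3)] $\sum_{k\ne k(\bw)}\E_{\ba\sim p_k}\big[\ip{\ba}{\bw}^2\big]=o(1/\log M)$.
\end{itemize}
Then a randomised polynomial-time procedure selects one candidate per section so that the resulting codeword is shaped w.h.p.
\end{lemma}

\begin{proof}
\emph{The procedure.} Give each candidate the weight $\pi_{k\ell}=1/J$, and keep track of
\[
\zeta_{\bw}=\sum_{k\ne k(\bw)}\sum_{\ell}\pi_{k\ell}\ip{\ba_{k\ell}}{\bw}.
\]
Each section plays a knockout tournament of $J-1$ matches. A match takes two candidates $\ba,\ba'$ of equal weight $\pi\le1/2$ and gives their combined weight to one of them. Its outcome $\omega_k=\pm1$ changes $\zeta_{\bw}$ by $\omega_kx_{k\bw}$. Here $x_{k\bw}=\pi\ip{\ba-\ba'}{\bw}$ for $k\ne k(\bw)$, and $x_{k\bw}=0$ otherwise. Thus $|x_{k\bw}|\le2\pi\mu\le\mu$. The winners form the codeword, and at the end
\begin{equation}\label{final}
\big|\ip{\bs}{\bw}-\zeta_{\bw}-1\{\bw\in\mathcal S\}\big|\le\mu.
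\end{equation}

Divide the sections into at most $J$ groups of size at most $\lceil K/J\rceil$. A \emph{round} plays one match in each section of one group, so there are at most $J^2$ rounds. Before each round, permanently \emph{flag} every column $\bw$ such that
\begin{itemize}
\item[(i)] $|\zeta_{\bw}|>\sqrt{\kappa G}+\epsilon/2$, or
\item[(ii)] $\bw$ is a candidate and $\zeta_{\bw}$ has moved by more than $\epsilon/2$ from its value before the first round.
\end{itemize}
Let $\mathcal W$ be the flagged set and $\eta=(\log M)^{-3}$. Obtain the outcomes of the round by running the walk on the vectors
\[
\mbf b_k=\Big(\sqrt{1-\eta}\,\mbf e_k,\ \sqrt{\eta/(\mu^2|\mathcal W|)}\,(x_{k\bw})_{\bw\in\mathcal W}\Big),
\]
viewed as real vectors. Here the $\mbf e_k$ are coordinate vectors, and the second block is omitted if $\mathcal W$ is empty. Conditionally on the past, \eqref{gsw} gives
\begin{equation}\label{free}
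\E\exp\Big(\sum_k\delta_k\omega_k\Big)\le\exp\Big(\frac{\sum_k\delta_k^2}{2(1-\eta)}\Big)\quad\text{for all real }\delta_k.
\end{equation}
It also shows that, for a flagged $\bw$, the real and imaginary parts of the increment of $\zeta_{\bw}$ have variance proxy $\mu^2|\mathcal W|/\eta$.

\emph{All steps are small.} Before the first round, the two parts of $\zeta_{\bw}-\zeta^0_{\bw}$ have variance proxy $O(K\mu^2/J)=O(\log^{-2}M)$, by Hoeffding's lemma. By \eqref{free}, the increment in any one round also has proxy $O(\log^{-2}M)$. A union bound shows that, w.h.p., all these quantities are $O(\log^{-1/2}M)$.

\emph{A tail bound with the sharp variance.} Fix $y>0$, a column $\bw$ and an angle $\theta$. Put $\lambda=2y\log M$, $u(\ba)=\Re(e^{-\mathrm j\theta}\ip{\ba}{\bw})$, and
\[
\Phi=\prod_{k\ne k(\bw)}\sum_\ell\pi_{k\ell}\,e^{\lambda u(\ba_{k\ell})}.
\]
Jensen's inequality gives $\Phi\ge\exp(\lambda\Re(e^{-\mathrm j\theta}\zeta_{\bw}))$ at all times. The identity $(\Re z)^2=(|z|^2+\Re z^2)/2$ and (H3) give $\sum_{k\ne k(\bw)}\E_{p_k}u^2\le(\kappa+o(1))/(2\log M)$. Since $|\lambda u|\le\lambda\mu=o(1)$, the initial value of $\Phi$ has expectation
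\[
\prod_{k\ne k(\bw)}\E_{p_k}e^{\lambda u}\le M^{2y|\zeta^0_{\bw}|+\kappa y^2+o(1)}.
\]
A round multiplies $\Phi$ by $\prod_k(1+\omega_k\delta_k)$, where the $\delta_k$ are determined by the past and $|\delta_k|\le2\lambda\mu$. We have $\log(1+\omega_k\delta_k)\le\omega_k\delta_k-\delta_k^2/2+|\delta_k|^3$. By \eqref{free}, the conditional mean of this factor is therefore at most $\exp((\eta+2\lambda\mu)\sum_k\delta_k^2)$. Over all rounds, these exponents total at most
\[
4JK\lambda^2\mu^2(\eta+2\lambda\mu)=O(\log^2M)(\eta+2\lambda\mu)=o(1).
\]
Hence $\Phi$ is a nonnegative supermartingale up to a factor $1+o(1)$. Apply the maximal inequality for $J$ equally spaced angles $\theta$. For fixed $x>0$, the probability that $|\zeta_{\bw}|$ ever reaches $x$ is then at most $M^{2y|\zeta^0_{\bw}|+\kappa y^2-2xy+o(1)}$.

Let $n(x)$ count the columns for which this happens. Sum over $\bw$ using (H2), note that $b\kappa^2+\kappa=\kappa G$, and take $y=x/(\kappa G)$. This gives
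\begin{equation}\label{tail}
\E\,n(x)\le LM^{-x^2/(\kappa G)+o(1)}.
\end{equation}

\emph{Few columns are flagged.} By \eqref{tail} and $L=KM$, rule (i) flags at most $KM^{-2c}$ columns in expectation. For rule (ii), condition on the candidates. The sum of $(2\pi)^2$ over the matches of a section, with $\pi$ the weight in the match, is at most $2$. By \eqref{free}, the variance proxies of the increments of either part of $\zeta_{\bw}$ therefore total at most $4K\mu^2=O(1/\log M)$. The maximal inequality shows that each of the $JK$ candidates is flagged by rule (ii) with probability at most $M^{-3c}$. By Markov's inequality, $|\mathcal W|\le KM^{-c}$ throughout, w.h.p.

\emph{Conclusion.} While $|\mathcal W|\le KM^{-c}$, the increments of flagged columns have variance proxy at most $M^{-c+o(1)}$. So, w.h.p., every $\zeta_{\bw}$ moves by $o(1)$ in total after $\bw$ is flagged. The steps before flagging are $o(1)$ as well. By (H1), at the end $|\zeta_{\bw}|\le\sqrt{\kappa G}+\epsilon/2+o(1)$ for all columns, and $|\zeta_{\bw}-b\kappa|\le\epsilon/2+o(1)$ for all candidates. With \eqref{final}, this proves (S1) and (S2).

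By \eqref{tail} and Markov's inequality, w.h.p.\ $n(x+\epsilon/3)\le LM^{-x^2/(\kappa G)}$ for all multiples $x$ of $\epsilon/3$ in $[0,\sqrt{\kappa G}+\epsilon]$. Rounding $x$ up to this grid gives (S3) for $x\le\sqrt{\kappa G}$. For larger $x$, (S3) follows from (S2).
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
Take $b=0$ and $3\epsilon<1-\sqrt\kappa$. The first $2r$ sections form a header. In each of these, all $J$ candidates equal one prescribed column. In the other sections, $p_k$ will be uniform.

Multiply the columns by independent uniform powers of $\mathrm j$. These phases and their squares have mean zero. By Hoeffding's inequality and a union bound, some choice of phases has the following property, for all $\bw$ and all headers: $\zeta^0_{\bw}=O(M^{-1/2}+\mu)$, and the sum in (H3) is $O(\mu M^{-1/2}+\mu^2)$. Fix these phases. Then (H1)--(H3) hold.

Split each non-header section into $J$ parts, each indexed by $\mathbb Z_{M/J}$. A message is a sequence $(m_k)_{k>2r}$ in $\mathbb Z_{M/J}$, which carries the stated number of bits. To each of the $M^{2r}$ headers, assign an independent uniform array of shifts $(d_{k\ell})$. Candidate $\ba_{k\ell}$ is the column with index $m_k+d_{k\ell}$ in part $\ell$ of section $k$. For a fixed message and header, the candidates are independent and $p_k$ is uniform, so Lemma \ref{Lround} applies.

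Call a header bad for a message if, given its shifts, the procedure succeeds with probability below $1/2$. Lemma \ref{Lround} holds along every admissible sequence, so this has probability $o(1)$ uniformly, and hence at most $1/e$. All headers are bad for a given message with probability at most $\exp(-M^{2r})\le\exp(-\mu^{-2})$. By \eqref{new}, there are at most $M^K\le\exp(\kappa\mu^{-2})$ messages. We can therefore fix a table of shifts, of polynomial size, in which every message has a header that is not bad.

The encoder cycles through the headers, running the procedure until its output satisfies (S1) and (S2). It needs at most two cycles on average. The proof of Lemma \ref{Lrec} uses only these two properties, so MLMP recovers the support. The header identifies the shifts, and subtracting them gives the message.
\end{proof}

\section{Proof of Lemma \ref{Lcount}}\label{Acount}

We draw a random vector $\bg$ and choose candidates that are well aligned with it. The main step shows that their mean interference is a linear function of $\bg$, up to $o(1)$. Lemma \ref{Lround} then produces a shaped codeword. Finally, we show that each individual codeword is produced with very small probability.

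Here $M=N^{1+o(1)}$. Put
\[
B=N^{1-b},\quad t=\sqrt{2b\log N},\quad\delta=\frac1{1+\kappa},\quad T=\sqrt{2(1+\delta)\log N},\quad\lambda_0=\frac{Kt}{2N},\quad X_{\ba}=\ip{\bg}{\ba}.
\]
Note that $\lambda_0t\to b\kappa$ and $2\lambda_0^2\log M\to b\kappa^2$.

\subsection{Concentration tools}
Let $\nu$ be a probability measure on a Euclidean space with density proportional to $e^{-\|\bg\|^2/2-V(\bg)}$, where $V$ is convex. It satisfies the logarithmic Sobolev inequality with the Gaussian constant \cite{Ledoux}. Consequently, locally Lipschitz real functions $F$ satisfy \cite{Ledoux,AS}
\[
\operatorname{Var}F\le\E\|\nabla F\|^2,\qquad\|F-\E F\|_{L^q}\le\sqrt q\,\big\|\,\|\nabla F\|\,\big\|_{L^q}\quad(q\ge2).
\]
If $F$ is $1$-Lipschitz, then also $\nu(F\ge\E F+x)\le e^{-x^2/2}$ for $x\ge0$.

Write $Y\prec\Psi$ if the $L^q(\nu)$ norm of $|Y|$ is at most $N^{o(1)}\Psi$ for every fixed $q$, uniformly in all indices. Such bounds can be added and multiplied. They are preserved by a maximum over polynomially many indices. They imply $|Y|\le N^c\Psi$ outside an event of probability $O(N^{-C})$, for any fixed $c,C>0$. For a vector-valued function $\mbf F$,
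\begin{equation}\label{poin}
\|\nabla\mbf F\|_F\prec\Psi\quad\Longrightarrow\quad\|\mbf F-\E\mbf F\|\prec\Psi .
\end{equation}
To see this, bound $\E\|\mbf F-\E\mbf F\|^2$ by the variance inequality in each coordinate, and apply the $L^q$ inequality to $\|\mbf F-\E\mbf F\|$.

\subsection{A Gaussian vector without large correlations}
Let $\nu_0$ be the standard Gaussian measure on $\mathbb R^{2N}=\mathbb C^N$, and let $\xi$ be standard Gaussian on $\mathbb R^2=\mathbb C$. Under $\nu_0$, the largest $|X_{\ba}|$ can be too large for (H1). We therefore draw $\bg$ from
\[
d\nu\propto e^{-V}d\nu_0,\qquad V(\bg)=\sum_{\ba\in\mathcal A}\chi(X_{\ba}),\qquad\chi(z)=(\log N)^2(|z|-T)_+^2 .
\]
The function $V$ is convex, even, and invariant under the group in (M1). Its mean under $\nu_0$ is at most $N^{1-\delta+o(1)}$. Jensen's inequality applied to the normalising constant gives
\begin{equation}\label{dens}
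d\nu/d\nu_0\le e^{o(N)}.
\end{equation}
We claim that the density $\varrho$ of $X_{\ba}$ under $\nu$, relative to the law of $\xi$, satisfies
\begin{equation}\label{marg}
\varrho(z)=1+O(N^{-\delta/2})\quad(|z|\le T),\qquad\varrho(z)\le2e^{-\chi(z)}\quad(z\in\mathbb C).
\end{equation}

Write $\bg=z\ba+\bg'$ with $\ip{\bg'}{\ba}=0$, and let $W$ be $V$ without the term of $\ba$. Let $\E'$ refer to the law of $\bg'$ with density proportional to $e^{-\|\bg'\|^2/2-W(\bg')}$. Then $\varrho(z)$ is proportional to $e^{-\chi(z)}H(z)$, where
\[
H(z)=\E'\exp\big(W(\bg')-W(\bg'+z\ba)\big).
\]
The function $H$ is even, and it is log-concave by Pr\'ekopa's theorem. Thus $H\le H(0)=1$. By Jensen's inequality and evenness,
\[
-\log H(z)\le\tfrac12\E'\big[W(\bg'+z\ba)+W(\bg'-z\ba)-2W(\bg')\big].
\]
Let $|z|\le T$. A column $\ba'\ne\ba$ contributes at most $2(\log N)^2T^2/N$ to this second difference, because $\nabla\chi$ is $2(\log N)^2$-Lipschitz. It contributes nothing unless $|\ip{\bg'}{\ba'}|>T-1$. The concentration tools apply to $\E'$ and give $\E'|\ip{\bg'}{\ba'}|\le\sqrt2$. So the last event has probability at most $e^{-(T-3)^2/2}=N^{-1-\delta+o(1)}$. Summing over the $N^2$ columns gives $-\log H(z)\le N^{-\delta+o(1)}$. It follows that $\E[e^{-\chi(\xi)}H(\xi)]=1-O(N^{-\delta/2})$, which proves \eqref{marg}.

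\subsection{The candidate laws}
Fix a smooth $\phi:\mathbb C\to[0,1]$ that is supported in the unit disc and equals one on $|z|\le1/2$. For $\ba\in\cB_k$, define
\[
f(z)=\phi(z-t)^2+N^{-4},\qquad Z_k=\sum_{\ba\in\cB_k}f(X_{\ba}),\qquad p_k(\ba)=\frac{f(X_{\ba})}{Z_k}.
\]
Let $n_k$ count the columns $\ba\in\cB_k$ with $|X_{\ba}-t|\le1$. By \eqref{marg}, $X_{\ba}$ lies in a disc of fixed radius about $t$ with probability $N^{-b+o(1)}$. Hence $Z_*:=\E Z_k=N^{1-b+o(1)}$, and this mean does not depend on $k$ by (M1).

The map $\bg\mapsto(X_{\ba})_{\ba\in\cB_k}$ is an isometry, so $\sqrt{Z_k}$ is $O(1)$-Lipschitz. It therefore has Gaussian tails of width $O(1)$ about $\sqrt{Z_*}$. The same reasoning applies to $\sum_{\ba\in\cB_k}(2-|X_{\ba}-t|)_+^2$, which is at least $n_k$. Since always $Z_k\ge N^{-3}$, we obtain
\begin{equation}\label{norm}
n_k\prec B,\qquad1/Z_k\prec1/B,\qquad Z_*/Z_k-1\prec B^{-1/2}.
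\end{equation}

Let $\psi$ be $f$ or one of its partial derivatives of order at most two. Then $\E\psi(X_{\ba})$ does not depend on $\ba$ and has modulus at most $N^{-b+o(1)}$. For deterministic coefficients $c_{\ba}$, the gradient of $\sum_{\ba\in\cB_k}c_{\ba}\psi(X_{\ba})$ has norm $O(\sqrt{n_k}\max|c_{\ba}|)$. By \eqref{poin}, this sum minus its mean is $\prec\sqrt B\max|c_{\ba}|$.

Apply this with $c_{\ba}=\ip{\ba}{\bw}$ and with $c_{\ba}=\ip{\ba}{\bw}^2$, for a column $\bw\notin\cB_k$. These coefficients sum to $1$, by (M2), and to $\bw^*\mbf Q_k\bar\bw$, respectively. Using \eqref{norm}, we get
\begin{align}
\frac1{Z_k}\sum_{\ba\in\cB_k}\psi(X_{\ba})\ip{\ba}{\bw}&\prec(BN)^{-1/2},\label{one}\\
\sum_{\ba\in\cB_k}p_k(\ba)\ip{\ba}{\bw}^2-\frac1N\bw^*\mbf Q_k\bar\bw&\prec B^{-1/2}N^{-1}.\label{two}
\end{align}
Summing \eqref{two} over $k\ne k(\bw)$ and using \eqref{bal} shows that (H3) holds w.h.p.

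\subsection{The mean interference is nearly linear}
We prove that, w.h.p.,
\begin{equation}\label{lin}
\max_{\bw\in\mathcal A}|\zeta^0_{\bw}-\lambda_0X_{\bw}|=o(1).
\end{equation}
To cover both real and imaginary parts, let $\bw$ be a column or $\mathrm j$ times a column. In this subsection, sums over sections omit the section of that column. Put
\[
u_{\ba}=\ba\cdot\bw,\qquad F_k=\sum_{\ba\in\cB_k}p_k(\ba)u_{\ba},\qquad F=\sum_kF_k .
\]
We must compare $F$ with $\lambda_0\,\bg\cdot\bw$. For $\ba\in\cB_k$, let $\tilde u_{\ba}=u_{\ba}-F_k$ and $d_{\ba}=\nabla f(X_{\ba})/Z_k$, with $\nabla f$ regarded as a complex number. Then
\[
\mbf r_k:=\nabla\log Z_k=\sum_{\ba\in\cB_k}d_{\ba}\ba,\qquad\mbf q_k:=\nabla F_k=\sum_{\ba\in\cB_k}\tilde u_{\ba}d_{\ba}\ba .
\]
We have $|\tilde u_{\ba}|\le2N^{-1/2}$. By \eqref{norm} and \eqref{one},
\begin{equation}\label{basic}
\sum_{\ba\in\cB_k}|d_{\ba}|\prec1,\qquad\sum_{\ba\in\cB_k}|d_{\ba}|^2\prec\frac1B,\qquad F_k\prec(BN)^{-1/2}.
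\end{equation}

\emph{The Hessian.} Differentiate the identity $Z_kF_k=\sum u_{\ba}f(X_{\ba})$ twice. The quadratic form of $\nabla^2F$ at $\bx$ is
\begin{equation}\label{hess}
\sum_k\sum_{\ba\in\cB_k}\Big(c_{\ba}|\ip{\bx}{\ba}|^2+\Re\big(c'_{\ba}\ip{\bx}{\ba}^2\big)\Big)-2\sum_k(\mbf q_k\cdot\bx)(\mbf r_k\cdot\bx).
\end{equation}
Here $c_{\ba}=\tilde u_{\ba}\Delta f(X_{\ba})/(2Z_k)$, and $c'_{\ba}$ is $\tilde u_{\ba}/Z_k$ times another fixed combination of second derivatives of $f$ at $X_{\ba}$. Both vanish unless $|X_{\ba}-t|\le1$. From \eqref{norm}, \eqref{one}, \eqref{basic} and $K\le N$,
\[
\sum_k\sum_{\ba\in\cB_k}\big(c_{\ba}^2+|c'_{\ba}|^2\big)\prec\frac1B,\qquad C_k:=\sum_{\ba\in\cB_k}c_{\ba}\prec(BN)^{-1/2}.
\]
Since the bases are mutually unbiased,
\[
\Big\|\sum_k\sum_{\ba\in\cB_k}c_{\ba}\ba\ba^*\Big\|_F^2=\sum_k\sum_{\ba\in\cB_k}c_{\ba}^2+\frac1N\sum_{k\ne l}C_kC_l\prec\frac1B .
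\]
Property (M4) gives the same bound for the terms with $c'_{\ba}$. Passing to real matrices multiplies these squared norms by two.

For the last sum in \eqref{hess}, the squared Frobenius norm of the real matrix $\sum_k\mbf q_k\mbf r_k^T$ is $\sum_{k,l}(\mbf q_k\cdot\mbf q_l)(\mbf r_k\cdot\mbf r_l)$. Each diagonal term is $\prec1/(NB^2)$. For $k\ne l$, coherence and \eqref{basic} give $\mbf q_k\cdot\mbf q_l\prec N^{-3/2}$, while \eqref{one} gives
\[
|\mbf r_k\cdot\mbf r_l|\le\Big(\sum_{\ba\in\cB_l}|d_{\ba}|\Big)\max_{\ba\in\cB_l}|\ip{\mbf r_k}{\ba}|\prec(BN)^{-1/2}.
\]
The double sum is thus $\prec B^{-1/2}$. Altogether, $\|\nabla^2F\|_F\prec B^{-1/4}$. Apply \eqref{poin} first to $\nabla F$ and then to $F-\bg\cdot\E\nabla F$. As $\E\bg=\mbf0$, this gives
\begin{equation}\label{second}
F-\E F-\bg\cdot\E\nabla F\prec B^{-1/4}.
\end{equation}

\emph{The mean and the mean gradient.} By (M1), $\E p_k(\ba)=1/N$, so $|\E F|\le K/N$ by (M2). Also by (M1), $d_*=\E d_{\ba}$ depends on neither $\ba$ nor $k$. Hence
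\begin{equation}\label{grad}
\E\nabla F=d_*\sum_k\mbf P_k\bw-\sum_k\E[F_k\mbf r_k].
\end{equation}
Use \eqref{norm}, then \eqref{marg}, and then Gaussian integration by parts:
\[
Nd_*=\frac{\E\nabla f(X_{\ba})}{\E f(X_{\ba})}+o(1)=\frac{\E\nabla f(\xi)}{\E f(\xi)}+o(1)=\frac{\E[\xi\,\phi(\xi-t)^2]}{\E f(\xi)}+o(1)=t+O(1).
\]
By \eqref{iso}, the first term of \eqref{grad} is within $O(K/N)$ of $\lambda_0\bw$ in norm. For the second term, let $\bx$ be a fixed unit vector. By the Cauchy--Schwarz inequality and (M1),
\[
\E(\mbf r_k\cdot\bx)^2\le\sum_{\ba\in\cB_k}|\ip{\ba}{\bx}|^2\,\E\Big[|d_{\ba}|\sum_{\ba'\in\cB_k}|d_{\ba'}|\Big]=\frac1N\E\Big(\sum_{\ba\in\cB_k}|d_{\ba}|\Big)^2\le N^{-1+o(1)}.
\]
With \eqref{basic}, this yields $\|\E[F_k\mbf r_k]\|\le B^{-1/2}N^{-1+o(1)}$. Therefore $\|\E\nabla F-\lambda_0\bw\|=O(1/\log N)$. Lipschitz concentration now gives $\bg\cdot(\E\nabla F-\lambda_0\bw)=O(\log^{-1/2}N)$, except with probability $N^{-3}$. Together with \eqref{second} and a union bound over $\bw$, this proves \eqref{lin}.

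\subsection{Counting the codewords}
With high probability, $\bg$ satisfies \eqref{lin}, (H3), and
\[
\max_{\bw}|X_{\bw}|\le T+1,\qquad\sum_{\bw}e^{|X_{\bw}|^2/2}\le N^{2+o(1)},\qquad\min_kZ_k\ge Z_*/2,\qquad\|\bg\|^2\le(2+o(1))N.
\]
The first two bounds follow from \eqref{marg}, which gives $\nu(|X_{\bw}|>T+1)\le2e^{-(\log N)^2}$ and $\E e^{|X_{\bw}|^2/2}=O(T^2)$. The third follows from \eqref{norm}. The fourth follows from $\E\|\bg\|^2\le2N$ and Lipschitz concentration. Call such a $\bg$ \emph{typical}.

For typical $\bg$, condition each $p_k$ on $|X_{\ba}-t|\le1$. This removes mass at most $N^{-3}$ per section, so \eqref{lin} and (H3) persist. Draw the candidates independently from these laws. Every possible candidate has $\zeta^0_{\bw}=\lambda_0t+o(1)=b\kappa+o(1)$. Every column has
\[
|\zeta^0_{\bw}|^2\le b\kappa^2(1+\delta)+o(1)<b\kappa^2+\kappa=\kappa G.
\]
This is (H1). Hypothesis (H2) follows from
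\[
2y|\zeta^0_{\bw}|\log M\le\tfrac12|X_{\bw}|^2+2y^2\lambda_0^2\log^2M+o(\log M)=\tfrac12|X_{\bw}|^2+(b\kappa^2y^2+o(1))\log M .
\]
By Lemma \ref{Lround}, with probability at least $1/2$ the vector $\bg$ is typical and the output is shaped.

Now fix a shaped codeword $\bs$. Given a typical $\bg$, it can be the output only if all its columns are candidates. This has probability at most
\[
\big(JN^{o(1)}/B\big)^K=e^{-(1-b)\kappa N+o(N)},
\]
and it is impossible unless $\bg\cdot\bs\ge K(t-1)$. In that case, the angle $\vartheta$ between $\bg$ and $\bs$ is acute and
\[
\cos^2\vartheta\ge\frac{K^2(t-1)^2}{(2+o(1))N\cdot K(G+\epsilon)}=\frac{b\kappa}{G+\epsilon}-o(1).
\]
A circular cone of fixed half-angle $\vartheta<\pi/2$ in $\mathbb R^{2N}$ has Gaussian measure $(\sin\vartheta)^{2N}e^{o(N)}$. By \eqref{dens}, the probability that $\bg$ is typical and the output is $\bs$ is at most
\[
e^{-(1-b)\kappa N+o(N)}\Big(\frac{1+\epsilon}{G+\epsilon}\Big)^N .
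\]
These probabilities sum to at least $1/2$ over the shaped codewords drawn from $\cB_1,\dots,\cB_K$. Since $(1+\epsilon)/(G+\epsilon)<e^\epsilon/G$, the lemma follows. \hfill$\square$

\section{Proofs of Lemma \ref{Lfull} and Theorem \ref{T3}}\label{Anoise}

Both proofs tilt the uniform law on a basis. If $|\lambda(\ba-\mbf m)\cdot\bx|\le1$ for all $\ba\in\cB_k$, then
\begin{equation}\label{tilt}
p(\ba)=\frac{1+\lambda(\ba-\mbf m)\cdot\bx}{N}
\end{equation}
is a probability law on $\cB_k$, by (M2). It is bounded by $2/N$, and its mean is $(1-\lambda\,\mbf m\cdot\bx)\mbf m+(\lambda/N)\mbf P_k\bx$.

\begin{proof}[Proof of Lemma \ref{Lfull}]
Fix $\bw\in\cB_1$, and use a different column of $\cB_1$ in the first section. Draw the other columns independently from \eqref{tilt}, with $\bx=\bw$ and $\lambda=\sqrt N/2$. A balanced partition has $K\le N$. By (M2), \eqref{iso} and Hoeffding's inequality, w.h.p.\ every column $\ba$ satisfies
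\[
\ip{\bs}{\ba}=1\{\ba\in\mathcal S\}+\frac K{4\sqrt N}\,1\{\ba=\bw\}+O\Big(\sqrt{K\log N/N}\Big).
\]
The error term is $o(K/\sqrt N)$, and $K/(4\sqrt N)\ge5/4$. Thus $\bw\notin\mathcal S$ has the largest first metric.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
Choose $\kappa\in(2^{2R}-1,\Theta)$. Since $1+\kappa>\kappa(1+1/\Theta)$, we can choose $b\in(0,1)$ with $G>\kappa(1+1/\Theta)$. Put $\upsilon=\kappa(G+\epsilon)/\Theta$, and take $\epsilon$ so small that
\begin{equation}\label{param}
(G-9\epsilon)^2>\kappa G+\upsilon,\qquad G>1+10\epsilon,\qquad\log(1+\kappa)-2\epsilon>2R\log2 .
\end{equation}

\emph{The code.} Near capacity, noise gives a few wrong columns large metrics. If MLMP selected these first, they would set the direction of $\mbf c$. We prevent this with a vanishing fraction of reference sections. Choose disjoint families of
\[
K=\lfloor\kappa N/\log N\rfloor,\qquad K_0=\lceil N/\log^{10}N\rceil,\qquad K_1=\lceil N/\log^2N\rceil
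\]
bases, called data, anchor and helper bases respectively. Take the data family and the helper family to be balanced. Each chosen basis lies in its own section, and all unused bases are added to data sections. In this proof, $K$ counts only the data sections.

Apply Lemma \ref{Lcount} to the data bases, temporarily treating the anchor and helper bases as part of a data section. We have $(1-b)\kappa+\log(1+b\kappa)\ge\log(1+\kappa)$. So there are at least $e^{N(\log(1+\kappa)-\epsilon)}$ shaped words $\bs_d$, and (S1)--(S3) hold for them over the entire dictionary.

Label each data basis by $\mathbb F_N$. A Reed--Solomon code of length $K$ with $2K_1$ parity symbols has rate $1-o(1)$, corrects $K_1$ errors, and has $N^{2K_1}=e^{o(N)}$ cosets. Keep the shaped words in the coset that contains the most of them. By \eqref{param}, the rate is at least $R$.

Next choose one column, an \emph{anchor}, in each anchor basis, and let $\bx$ be their sum. By (M2) and Hoeffding's inequality for a uniform choice, we can arrange that
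\[
\big|\ip{\bx}{\ba}-1\{\ba\text{ is an anchor}\}\big|\le(\log N)^{-4}\quad\text{for all }\ba\in\mathcal A.
\]
Then $\|\bx\|^2\le2K_0$, $\bx(0)=K_0/\sqrt N$ and $\mbf m\cdot\bx=K_0/N$.

In each helper basis, independently draw a \emph{helper} from \eqref{tilt}, with this $\bx$ and with $\lambda=2N\log N/K_1\le2\log^3N$. By \eqref{iso}, the sum of the helpers has mean $(\log N)\bx+O(K_1)\mbf m$, up to a vector of norm $o(1)$. Let $\bs_0$ be the sum of all anchors and helpers. Since $K_1\log N/N\to0$, Hoeffding's inequality shows that w.h.p., uniformly in $\ba$,
\begin{equation}\label{ref}
\ip{\bs_0}{\ba}=(1+\log N)\,1\{\ba\text{ is an anchor}\}+1\{\ba\text{ is a helper}\}+o(1).
\end{equation}
By (S3) and $p(\ba)\le2/N$, the expected number of helpers with $|\ip{\bs_d}{\ba}|>2\epsilon$ is at most $2N^{1-\epsilon^2/(\kappa G)}$. For each retained $\bs_d$, fix helpers for which \eqref{ref} holds and this number is at most $N^{1-c}$. The codeword is $\bs=\bs_d+\bs_0$.

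Summing \eqref{ref} over anchors and helpers gives $\|\bs_0\|^2=o(K)$. Hence $\|\bs\|^2\le K(G+\epsilon+o(1))$.

\emph{The noise.} Suppose that $\rho\|\mbf h\|^2\ge\Theta$. Then $\sigma_v^2/\|\mbf h\|^2\le(\upsilon+o(1))/\log N$. By \eqref{stat}, for each fixed $y\ge0$,
\begin{equation}\label{noise}
\Pr(\|\mbf n_{\ba}\|\ge y)\le N^{-y^2/\upsilon+o(1)}.
\end{equation}
In particular, $\max_{\ba}\|\mbf n_{\ba}\|=O(1)$ w.h.p. On this event, anchors have $\|\bz_{\ba}-(\log N)\hat{\mbf h}\|=O(1)$, and all other columns have $\|\bz_{\ba}\|=O(1)$.

Call a transmitted data column \emph{good} if $\|\bz_{\ba}-G\hat{\mbf h}\|\le3\epsilon$, and \emph{exceptional} otherwise. Call any other column, apart from the anchors, exceptional if $\|\bz_{\ba}\|\ge G-6\epsilon$. We bound the expected number of exceptional columns.

A transmitted data column can be exceptional only if $\|\mbf n_{\ba}\|\ge\epsilon$. The same holds for a helper with $|\ip{\bs_d}{\ba}|\le2\epsilon$, because $1+4\epsilon<G-6\epsilon$. By \eqref{noise} and the choice of helpers, transmitted columns contribute at most $N^{1-c}$.

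Sort the untransmitted columns into finitely many classes, indexed by $x\in\{0,\epsilon,2\epsilon,\dots\}$. Class $x$ consists of those with $x+\epsilon<|\ip{\bs_d}{\ba}|\le x+2\epsilon$, and class $0$ also receives the smaller values. By (S3) and $M\ge N$, class $x$ has at most $N^{2-x^2/(\kappa G)}$ members. A member can be exceptional only if $\|\mbf n_{\ba}\|\ge G-9\epsilon-x$. By the Cauchy--Schwarz inequality and \eqref{param},
\[
\frac{x^2}{\kappa G}+\frac{(G-9\epsilon-x)_+^2}{\upsilon}\ge\frac{(G-9\epsilon)^2}{\kappa G+\upsilon}>1 .
\]
So each class also contributes at most $N^{1-c}$. By Markov's inequality, and after decreasing $c$, there are at most $N^{1-c}$ exceptional columns w.h.p.

\emph{The decoder.} Apply Lemma \ref{Lstep} with $\log N$ in place of $G$ and $\alpha=1/4$. By induction, the first $K_0$ selections are the anchors. We claim that afterwards, as long as a good column lies in an open section, MLMP selects only good or exceptional columns.

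Suppose that this has held so far, and that $n$ good columns have been selected. With $\tau=K_0\log N+nG$, for large $N$,
\[
\|\mbf c-\tau\hat{\mbf h}\|\le O(K_0)+3\epsilon n+O(N^{1-c})\le\frac{3\epsilon}G\,\tau .
\]
By Lemma \ref{Lstep} with $\alpha=3\epsilon/G$, an available good column beats every column with $\|\bz_{\ba}\|<G-6\epsilon$. This proves the claim.

A data section with no exceptional column keeps its good column available until it is closed. By the claim, it is decoded correctly. Hence at most $N^{1-c}\le K_1$ data sections are wrong. Give an arbitrary label to any selected column outside its data basis. The Reed--Solomon decoder then returns $\bs_d$, which determines the codeword. All estimates are uniform in the codeword, in $\mbf h$ and in $\sigma_v$.
\end{proof}

\end{document}
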